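# A Conservation Law for Pretraining in Adversarial Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy pretrained by behavioral cloning (BC) is often unlearned when adversarial imitation learning (AIL) fine-tunes it. Xu et al. (2026) attribute this to the untrained reward and propose pretraining both players, supporting the proposal with upper bounds. This paper determines what each kind of pretraining contributes when the reward is trained by gradient steps.

For linear rewards and a soft-optimal expert, we prove that the expected area between the learning curve and the expert's value is exactly independent of the initial policy, for all constant step sizes. We also show that tuning cannot replace reward pretraining. The best cumulative divergence from the expert over $K$ iterations is $(1+o(1))\sigma D\sqrt K$, where $\sigma$ is the gradient noise and $D$ is the initial reward error modulo shaping.

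Conversely, for any smooth reward model and any expert, co-pretraining keeps the log-loss of every iterate below that of BC, up to gradient error. With a linear reward head, it gives a last-iterate imitation guarantee with no coverage coefficient.

## 1 Introduction

Imitation learning builds a policy from demonstrations. BC fits the demonstrated actions offline. AIL trains a reward to separate the expert from the learner, and trains the policy online against that reward (Ho and Ermon, 2016).

Since interaction is expensive, it is natural to start AIL from a BC policy. Experiments have repeatedly found that this achieves little, because the policy deteriorates before it recovers (Sasaki et al., 2019; Jena et al., 2021; Orsini et al., 2021). Pretraining the reward as well works better (Watson et al., 2023; Yue et al., 2024; Scherer et al., 2026).

Xu et al. (2026) give a theoretical account. They split an upper bound on the imitation gap into a policy error and a reward error, and reduce the latter by initializing the reward at $\log\pi^{\rm BC}$. Their analysis leaves the main question open. An upper bound cannot show that policy pretraining fails, and a guarantee for the average policy does not control unlearning. Moreover, the algorithm they analyze recomputes the reward in every round, so the initial reward is used only once. Their implementation instead trains the reward by gradient steps and gives the policy an entropy bonus.

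We analyze AIL with these two features and obtain three results.

- **Policy pretraining leaves the cumulative imitation gap unchanged.** Any lead gained from a better initial policy is later lost in full (Theorem 1). An approximate version holds for every no-regret policy optimizer, including those that learn the transitions from samples (Proposition 1).
- **The reward error sets the cost under optimal tuning.** On each instance we find the smallest cumulative divergence from the expert, including its leading constant (Theorem 2). Starting from the expert itself does not improve it.
- **Co-pretraining prevents unlearning under general function approximation.** The guarantee covers every iterate, nonconvex reward models and arbitrary experts (Theorem 3).

These results concern training dynamics. An information-theoretic separation is impossible, because $\log\pi^{\rm BC}$ can be computed from $\pi^{\rm BC}$.

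## 2 Preliminaries

**Markov Decision Process.** Consider a finite episodic MDP with states $\mathcal S$, actions $\mathcal A$, horizon $H$, transitions $P_h$ and initial distribution $\rho$. At each step we discard unreachable states. Write $V^\pi_r$ and $Q^\pi_{r,h}$ for the value and action values of $\pi$ under reward $r$.

The symbols $\mathrm{KL}(\pi\|\pi')$ and $\mathrm{TV}(\pi,\pi')$ refer to trajectory distributions. Define
$$J(\pi,\pi')=\mathrm{KL}(\pi\|\pi')+\mathrm{KL}(\pi'\|\pi),\qquad \|r\|_{\rm sp}=\sum_{h=1}^H(\max r_h-\min r_h).$$

**Soft Optimality and Shaping.** Let $\mathcal H(\pi)=-V^\pi_{\log\pi}$. The soft-optimal policy $\pi[r]$ maximizes $V^\pi_r+\mathcal H(\pi)$. We write $r\equiv r'$ if
$$r_h-r'_h=P_h\Phi_{h+1}-\Phi_h$$
for some state functions $\Phi_h$ with $\Phi_{H+1}=0$. Equivalent rewards have the same advantages and the same value differences between policies (Ng et al., 1999).

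**Behavioral Cloning.** The expert is $\pi^{\rm E}$. The pretrained policy $\pi^{\rm BC}$ may be any policy with full support. Its excess log-loss is $\kappa=\mathrm{KL}(\pi^{\rm E}\|\pi^{\rm BC})$.

**Adversarial Imitation Learning.** We study the game
$$\max_\pi\min_r\ V^\pi_r-V^{\pi^{\rm E}}_r+\alpha\mathcal H(\pi).$$
A linear reward has the form $r_{\theta,h}(s,a)=\langle\theta,\phi_h(s,a)\rangle$ with $\theta\in\mathbb R^d$. Put
$$\phi(\tau)=\sum_h\phi_h(s_h,a_h),\qquad \mu^\pi=\mathbb E_\pi\phi(\tau),\qquad \mu^{\rm E}=\mu^{\pi^{\rm E}}.$$
Fix $G$ with $\|r_\theta\|_{\rm sp}\le G\|\theta\|$ for all $\theta$. Then $\|\phi(\tau)-\phi(\tau')\|\le G$. Tabular rewards correspond to one-hot features, with $G=\sqrt{2H}$.

Let $\Pi$ be the orthogonal projection onto $U=\operatorname{span}\{\mu^\pi-\mu^{\pi'}\}$. It removes exactly the shaping directions (Lemma 2).

## 3 The Limits of Policy Pretraining in Adversarial Imitation Learning

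Throughout this section the expert is soft-optimal, as in Xu et al. (2026): $\pi^{\rm E}=\pi[r_{\theta^\star}]$.

> **Algorithm 1: Gradient-based AIL**
>
> **Input:** a full-support policy $\pi^0$, a parameter $\theta_0$, and $\alpha,\eta,\gamma>0$ with $\beta:=\alpha\eta\le1$.
>
> For $k=1,2,\dots$:
>
> 1. Add the entropy bonus: $\tilde r=r_{\theta_{k-1}}-\alpha\log\pi^{k-1}$.
> 2. Take a KL-regularized policy step, using one of the following rules throughout.
>    - **(S)** $\pi^k_h(a|s)\propto\pi^{k-1}_h(a|s)\exp\big(\eta Q^{\pi^{k-1}}_{\tilde r,h}(s,a)\big)$.
>    - **(T)** $\pi^k=\arg\max_\pi\{V^\pi_{\tilde r}-\eta^{-1}\mathrm{KL}(\pi\|\pi^{k-1})\}$.
> 3. Independently draw trajectories $\tau_k\sim\pi^k$ and $\tau^{\rm E}_k\sim\pi^{\rm E}$.
> 4. Set $\theta_k=\theta_{k-1}+\gamma\big(\phi(\tau^{\rm E}_k)-\phi(\tau_k)\big)$.

Rule (S) is the state-wise update of Xu et al. (2026), and rule (T) is its trajectory-level counterpart. As in their analysis, the policy step is computed exactly.

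For an evaluation reward $r_w$, define the cumulative imitation gap
$$\mathrm{Area}(w)=\sum_{k=1}^\infty\mathbb E\big[V^{\pi^{\rm E}}_{r_w}-V^{\pi^k}_{r_w}\big].$$

**Theorem 1 (Conservation law).** *Suppose that $\rho$, $P$ and $\phi$ have rational entries. For either policy rule, all admissible $\alpha,\eta,\gamma$, and all $\theta_0,w$, the series $\mathrm{Area}(w)$ converges and its sum does not depend on $\pi^0$. Moreover,*
$$\left|\mathrm{Area}(w)-\frac1\gamma\big\langle w,\Pi(\alpha\theta^\star-\theta_0)\big\rangle\right|\le C\|w\|\Big(1+\sqrt{\alpha/\gamma}\Big),\tag{1}$$
*where $C$ depends only on the MDP, the features, the expert and $\beta$.*

The proof is in Appendix A.2. The reward parameter is a running total of the learner's discrepancies from the expert. In the long run this total must reach the level that holds the policy in place, wherever the policy began. A good initial policy only postpones the discrepancies.

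The independence statement is exact, even when $\beta$ is so small that the initial policy persists for a long time. Consider two runs that differ only in $\pi^0$. If one is ahead in expectation at some iteration, it must be behind at another.

Equation (1) shows what reward pretraining changes. Take $w=\theta^\star$.

- With $\theta_0=0$, the leading term is $(\alpha/\gamma)\|\Pi\theta^\star\|^2$, even if $\pi^0=\pi^{\rm E}$. The same holds on average for a mean-zero random $\theta_0$.
- With tabular co-pretraining, $\theta_0=\alpha\log\pi^{\rm BC}$, the leading term is $(\alpha/\gamma)\langle\theta^\star,\Pi\log(\pi^{\rm E}/\pi^{\rm BC})\rangle$. It vanishes as BC improves.

The leading term does not rely on our policy rules, on rationality, or on a positive entropy weight.

**Proposition 1.** *Let $\alpha\ge0$, and replace the policy step by any procedure that chooses $\pi^k$ from the past. Put $O_\theta(\pi)=V^\pi_{r_\theta}+\alpha\mathcal H(\pi)$ and*
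$$\mathrm{Reg}_K=\max_\pi\sum_{k=1}^K\mathbb E\big[O_{\theta_{k-1}}(\pi)-O_{\theta_{k-1}}(\pi^k)\big],$$
$$\varepsilon=\frac{\mathrm{Reg}_K}K+\frac{\|\Pi(\alpha\theta^\star-\theta_0)\|^2}{2\gamma K}+\frac{\gamma G^2}2.$$
*With the instance constant $\lambda>0$ of Lemma 2,*
$$\left\|\gamma\sum_{k=1}^K\Big(1-\frac kK\Big)\mathbb E[\mu^{\rm E}-\mu^{\pi^k}]-\Pi(\alpha\theta^\star-\theta_0)\right\|\le\frac\varepsilon\lambda+\sqrt{\frac{\alpha\varepsilon}\lambda}.$$

Both results also apply when expert trajectories are resampled from a fixed dataset, provided that its feature mean equals that of some $\pi[r_{\hat\theta}]$. That policy then takes the place of the expert.

One could try to shrink the area by increasing $\gamma$, but this amplifies the sampling noise. The next theorem resolves the trade-off. Define
$$S_K=\sum_{k=1}^K\mathbb E J(\pi^k,\pi^{\rm E}),\qquad D=\|\Pi(\theta_0/\alpha-\theta^\star)\|,\qquad \sigma^2=\mathbb E\|\Pi(\phi(\tau)-\phi(\tau'))\|^2,$$
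where $\tau,\tau'$ are independent expert trajectories. Each term of $S_K$ is an excess log-loss plus an entropy-regularized imitation gap, so no cancellation is possible.

**Theorem 2 (Cost under optimal tuning).** *Use rule (T). Fix $\alpha$ and $\theta_0$ with $D>0$, and fix any $\pi^0$ that is soft-optimal for a linear reward. For each $K$, choose constant step sizes $\gamma_K>0$ and $\beta_K\in(0,1]$, with $\beta_KK\to\infty$. Then*
$$\liminf_{K\to\infty}\frac{S_K}{\sqrt K}\ge\sigma D.$$
*For fixed $\beta$ and $\gamma_K=\alpha D/(\sigma\sqrt K)$, the ratio converges to $\sigma D$.*

The admissible initial policies include the expert, the uniform policy and, for tabular rewards, every full-support policy. Some condition on $\beta_K$ is necessary, since otherwise the policy could be frozen at the expert.

Thus average divergence $\epsilon$ costs $(1+o(1))(\sigma D/\epsilon)^2$ iterations, whatever the initial policy. Tabular co-pretraining replaces $D=\|\Pi\theta^\star\|$ by $D=\|\Pi\log(\pi^{\rm BC}/\pi^{\rm E})\|$. For smoothed BC on $N$ trajectories, the latter is $O_{\mathbb P}(N^{-1/2})$.

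## 4 Co-Pretraining Prevents Unlearning

We now drop the assumptions that the expert is soft-optimal and that the reward is linear.

### 4.1 Method

Set $\alpha=1$, which fixes the unit of reward. We use the initialization of Xu et al. (2026):
$$\pi^0=\pi^{\rm BC},\qquad r_\psi=\log\pi^{\rm BC}+f_\psi,\qquad f_{\psi_0}=0.$$
Here $f_\psi$ is any twice continuously differentiable model such that, for all $\psi$ and all unit vectors $u$,
$$\|\partial_uf_\psi\|_{\rm sp}\le G,\qquad\|\partial_u^2f_\psi\|_{\rm sp}\le G^2.$$
This form covers both a residual reward network and a trainable copy of the BC network used as a reward.

The policy step is unchanged. The reward step is
$$\psi_k=\psi_{k-1}+\gamma\hat g_k,\qquad \hat g_k=g_k+\zeta_k,\qquad g_k=\nabla_\psi\big(V^{\pi^{\rm E}}_{r_\psi}-V^{\pi^k}_{r_\psi}\big)\Big|_{\psi_{k-1}}.$$
The errors $\zeta_k$ are arbitrary, subject to $\|\hat g_k\|\le G$. Every estimate obtained by averaging over expert and learner trajectories satisfies this condition.

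### 4.2 Theoretical Analysis

**Theorem 3.** *Suppose that $\gamma G^2\le\beta/6$. For rule (S), suppose also that $\gamma G^2\le1/(6H)$. Then, for every expert and every $K\ge1$,*
$$\mathrm{KL}(\pi^{\rm E}\|\pi^K)\le\kappa+\gamma\sum_{k<K}\|\zeta_k\|^2,\tag{2}$$
$$\sum_{k=1}^K\|\hat g_k\|^2\le\frac{4\kappa}\gamma+4\sum_{k=1}^K\|\zeta_k\|^2.\tag{3}$$
*Suppose further that rule (T) is used, that $f_\psi=\langle\psi,\phi\rangle$ with $\psi_0=0$, and that $\hat g_k=\hat\mu^{\rm E}-\mu^{\pi^k}$, where $\hat\mu^{\rm E}$ averages $N$ demonstrations. With probability at least $1-\delta$, simultaneously for all $K$ and all linear rewards $r_w$,*
$$V^{\pi^{\rm E}}_{r_w}-V^{\pi^K}_{r_w}\le\|w\|\left(5\sqrt{\frac\kappa{\gamma K}}+6G\sqrt{\frac{\log(e/\delta)}N}\right).\tag{4}$$

With exact gradients, no iterate has larger log-loss than BC. Every iterate therefore keeps the BC guarantee $H\sqrt{\kappa/2}$ for all rewards in $[0,1]$, although its value need not be monotone.

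Up to shaping, no other initial reward gives (2) for all experts. Indeed, if $\pi^0=\pi^{\rm E}$ and $r^0\not\equiv\log\pi^0$, the first step already moves away from the expert. The loss can be complete. For any initial reward $r^0$, rule (T) satisfies
$$\mathrm{TV}(\pi^k,\pi[r^0])\le\tfrac14\Big((1-\beta)^k\|\log\pi^0-r^0\|_{\rm sp}+k\gamma G^2\Big).\tag{5}$$
So when $r^0=0$ and $\gamma$ is small, the pretrained policy returns almost to uniform.

For tabular rewards and $\gamma=\beta/(12H)$, bound (4) becomes
$$O\!\left(H\sqrt{|\mathcal S||\mathcal A|}\left(\sqrt{\frac{\kappa}{\beta K}}+\sqrt{\frac{\log(e/\delta)}N}\right)\right).$$
The statistical term matches that of Xu et al. (2026). The bound holds for the last iterate and needs neither their density-ratio coefficient nor a soft-optimal expert. The two optimization terms are incomparable in general.

## 5 Related Work

**Adversarial Imitation Learning.** The guarantees of Shani et al. (2022), Xu et al. (2024), Li et al. (2025) and Zhou et al. (2026) concern mixtures of iterates. They account for learning the transitions, which our Theorems 1–3 do not, but they do not separate initializations. Watson et al. (2023) introduced the idea of preventing unlearning through a reward for which BC is already optimal. To our knowledge, the exact invariance in Theorem 1 and the matching bounds in Theorem 2 are new.

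**Inverse Reinforcement Learning.** The likelihood interpretation of the game comes from maximum causal entropy learning (Ziebart et al., 2010). Zeng et al. (2022) and Renard et al. (2024) analyze single-loop methods, and Schlaginhaufen and Kamgarpour (2026) give fast statistical rates for the solution of the game. Our policy rules are standard (Neu et al., 2017; Cen et al., 2022).

**Learning Dynamics.** That a multiplier records cumulative constraint violation is classical in optimization (Nedić and Ozdaglar, 2009) and in integral control. To obtain exact invariance under sampling noise, we use a coupling in the style of Harris (1955). The energy in Appendix A.3 is related to those for regularized zero-sum games (Mertikopoulos et al., 2018) and stochastic momentum (Sebbouh et al., 2021). We keep it as an equality and control its remainders to obtain a lower bound.

## 6 Conclusion

In gradient-based AIL with linear rewards, the initial policy changes the shape of the learning curve but not its signed area. The initial reward sets the leading term of that area and the cost under optimal tuning. Co-pretraining preserves the BC guarantee throughout training, even with nonlinear rewards.

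The results of Section 3 assume constant step sizes and an unconstrained, unregularized reward. They do not cover weight decay or logistic discriminators. Extending Theorem 3 to critics learned from on-policy data remains open.

## Appendix A: Omitted Proofs

Write $r^k$ for the reward after iteration $k$, $\mathcal F_k$ for the history up to that point, and $\mathcal L(r)=\mathrm{KL}(\pi^{\rm E}\|\pi[r])$. In A.1–A.3, put
$$y_k=\Pi(\theta_k-\alpha\theta^\star),\qquad \hat g_k=\Pi(\phi(\tau_k^{\rm E})-\phi(\tau_k)),\qquad g_k=\mu^{\rm E}-\mu^{\pi^k}.$$
Then $y_k=y_{k-1}+\gamma\hat g_k$, $\|\hat g_k\|\le G$ and $\mathbb E[\hat g_k|\mathcal F_{k-1}]=g_k$. Hence
$$\gamma\sum_{k=1}^K\mathbb Eg_k=\mathbb Ey_K-y_0.\tag{6}$$

Dividing $\theta_k$ and $\gamma$ by $\alpha$, and multiplying $\eta$ by $\alpha$, leaves the policies unchanged. We therefore take $\alpha=1$ in A.2 and A.3.

### A.1 Proof of Proposition 1

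Let $\bar\theta=K^{-1}\sum_{k=0}^{K-1}\mathbb E\theta_k$ and $\ell(\theta)=\max_\pi O_\theta(\pi)-O_\theta(\pi^{\rm E})$. Since $O_\theta$ is affine in $\theta$ and the expert maximizes $O_{\alpha\theta^\star}$,
$$K\ell(\bar\theta)=\mathrm{Reg}_K+\sum_{k=1}^K\mathbb E\big[O_{\theta_{k-1}}(\pi^k)-O_{\theta_{k-1}}(\pi^{\rm E})\big]\le\mathrm{Reg}_K-\sum_{k=1}^K\mathbb E\langle y_{k-1},g_k\rangle.$$
Summing
$$\mathbb E\|y_k\|^2\le\mathbb E\|y_{k-1}\|^2+2\gamma\mathbb E\langle y_{k-1},g_k\rangle+\gamma^2G^2$$
then gives $\ell(\bar\theta)\le\varepsilon$.

Let $t=\|\Pi(\bar\theta-\alpha\theta^\star)\|$. For $\alpha>0$, Lemmas 1 and 2 give
$$\ell(\bar\theta)=\alpha\mathcal L(r_{\bar\theta/\alpha})\ge\lambda\min\{t^2/\alpha,t\}.$$
This inequality holds at any fixed parameter, so letting $\alpha\downarrow0$ gives $\ell(\bar\theta)\ge\lambda t$ in the case $\alpha=0$. In both cases $t\le\varepsilon/\lambda+\sqrt{\alpha\varepsilon/\lambda}$. Averaging (6) over the upper limits $0,\dots,K-1$ shows that $t$ is the norm in the statement. ∎

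### A.2 Proof of Theorem 1

By (6), the first claim follows once we show that $\mathbb Ey_k$ converges to a limit independent of $\pi^0$.

Fix two initial policies. Successive rewards differ by at most $\gamma G^2$ in $\|\cdot\|_{\rm sp}$. By Lemmas 3(a) and 1(d), there is a constant $B$ such that, in both runs,
$$\Delta(\pi^k,\pi[r^k])\le B,\qquad\Delta(\pi^k,\pi[r^{k-1}])\le B,\tag{7}$$
where $\Delta$ is the log-ratio distance defined in Appendix B.

**Step 1: the reward is confined.** Since $r_{y_{k-1}}\equiv\log\pi[r^{k-1}]-\log\pi^{\rm E}$,
$$\langle y_{k-1},g_k\rangle=-\mathcal L(r^{k-1})-\mathrm{KL}(\pi^k\|\pi^{\rm E})+\mathrm{KL}(\pi^k\|\pi[r^{k-1}]).$$
By Lemma 2 and (7), this is at most $B-\lambda\|y_{k-1}\|$ when $\|y_{k-1}\|\ge1$. Using
$$\|y+u\|\le\|y\|+\frac{\langle y,u\rangle}{\|y\|}+\frac{\|u\|^2}{2\|y\|},$$
we see that $\|y_k\|$ has conditional drift at most $-\gamma\lambda/2$ outside a fixed ball. Its increments are bounded by $\gamma G$. Since $e^z\le1+z+z^2$ for $|z|\le1$, there are $a,b>0$ and $\varrho\in(0,1)$ with
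$$\mathbb E[e^{a\|y_k\|}\mid\mathcal F_{k-1}]\le\varrho e^{a\|y_{k-1}\|}+b.\tag{8}$$

**Step 2: two runs can merge.** Give the second run a head start of $j\ge0$ iterations, and denote its re-indexed variables by primes. From then on, use the same expert trajectory in both runs. Couple the learner trajectories maximally if $y_{k-1}=y'_{k-1}$, and independently otherwise. Let $\mathcal F_k$ now be the joint history. No constant below depends on $j$.

Put $Y_k=e^{a\|y_k\|}+e^{a\|y'_k\|}$ and $b'=2b/(1-\varrho)$. By (8),
$$\mathbb E[Y_{k+t}|\mathcal F_k]\le\varrho^tY_k+b',\qquad\sup_k\mathbb EY_k\le C_1.\tag{9}$$

The difference $y_k-y'_k$ lies in the additive group generated by the vectors $\gamma\Pi(\phi(\tau)-\phi(\tau'))$, with $\tau,\tau'$ feasible. The space $U$ is spanned by differences of feature means of deterministic policies, which are rational. Thus $\Pi$ is rational and the group is discrete.

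Suppose that $Y_k\le4b'$. Then $y_k-y'_k$ belongs to a fixed finite set. It can therefore be cancelled by a prescribed sequence of at most $m$ pairs of learner trajectories, for a fixed $m$. During these steps both projected parameters stay bounded. By (7), every feasible trajectory then has probability bounded away from zero. So the runs meet within $m$ steps with conditional probability at least some $p_0>0$.

Once the runs meet, Lemma 3(b) applies. If they have remained together, their $i$-th subsequent trajectories coincide with conditional probability at least $e^{-b_i}$, where $\sum_ib_i<\infty$. Therefore, whenever $Y_k\le4b'$, the runs meet within $m$ steps and never separate with conditional probability at least
$$p=p_0e^{-\sum_ib_i}>0.$$

**Step 3: they merge uniformly in $j$.** Choose $n$ and $R$, and then $t\ge m$ with $\varrho^tR\le b'$. Divide time into blocks $[s,s+3t]$. Call a block successful if $y_k=y'_k$ throughout $[s+2t,s+3t]$.

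If $Y_s\le R$, then (9) and Markov's inequality give $Y_{s+t}\le4b'$ with conditional probability at least $1/2$. The block then succeeds with conditional probability at least $p/2$. After the first successful block, the probability of ever separating is at most $\sum_{i>t}b_i$. Hence
$$\sup_{k\ge3nt}\mathbb P(y_k\ne y'_k)\le(1-p/2)^n+\frac{nC_1}R+\sum_{i>t}b_i.$$
Taking $n$, $R$ and $t$ large, in that order, makes the right side arbitrarily small.

Second moments are uniformly bounded by (9), so $\mathbb E\|y_k-y'_k\|\to0$ uniformly in $j$. With equal initial policies, this shows that $\mathbb Ey_k$ is Cauchy. With $j=0$, it shows that different initial policies give the same limit.

**Step 4: the value.** By Lemma 1(a),
$$\mathrm{Reg}_K\le\sum_{k=1}^K\mathbb E\,\mathrm{KL}(\pi^k\|\pi[r^{k-1}]).$$
Lemmas 3(a) and 1(d) then give $\limsup_K\mathrm{Reg}_K/K\le(C_0+H)\gamma G^2$. Let $K\to\infty$ in Proposition 1. The Cesàro sum of a convergent series equals its sum, and (1) follows. ∎

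### A.3 Proof of Theorem 2

Constants in this proof depend only on the fixed instance and initialization. Note that $\sigma>0$, because $U\ne\{0\}$ and the expert has full support.

Under (T), $\pi^k=\pi[r_{\theta^\star+x_k}]$, where $x_0\in U$ and
$$x_k=(1-\beta)x_{k-1}+\beta y_{k-1}.$$
Put $q=(1-\beta)/\beta$ and
$$J_k=J(\pi^k,\pi^{\rm E}),\qquad L_k=\mathrm{KL}(\pi^{\rm E}\|\pi^k),\qquad M_k=\mathrm{KL}(\pi^k\|\pi^{k-1}).$$
The equivalence $\log\pi[r]\equiv r$ gives
$$-\langle g_k,x_k\rangle=J_k,\qquad-\langle g_k,x_k-x_{k-1}\rangle=L_k-L_{k-1}+M_k.$$
Since $y_{k-1}=x_k+q(x_k-x_{k-1})$, the energy $\mathcal E_k=\frac12\|y_k\|^2+\gamma qL_k$ obeys
$$\mathcal E_k-\mathcal E_{k-1}=\gamma\langle y_{k-1},\hat g_k-g_k\rangle-\gamma J_k-\gamma qM_k+\tfrac{\gamma^2}2\|\hat g_k\|^2.\tag{10}$$
Within the run of length $K$, it follows for each $T\le K$ that
$$\sum_{k\le T}\mathbb E[J_k+qM_k]+q\mathbb EL_T+\frac{\mathbb E\|y_T\|^2}{2\gamma}=\frac{D^2}{2\gamma}+qL_0+\frac\gamma2\sum_{k\le T}\mathbb E\|\hat g_k\|^2.\tag{11}$$
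Pinsker's inequality and Cauchy–Schwarz also give
$$\Big|\sum_{k\le T}\mathbb E\|\hat g_k\|^2-T\sigma^2\Big|\le G^2\sqrt{KS_K}.\tag{12}$$

**Upper bound.** Fix $\beta$ and take $\gamma=D/(\sigma\sqrt K)$. Identity (11) first gives $S_K=O(\sqrt K)$. Combining it with (12) gives $S_K\le\sigma D\sqrt K+O(K^{1/4})$.

**Lower bound.** It suffices to consider a subsequence on which $S_K=O(\sqrt K)$. By Lemma 2 and Pinsker's inequality,
$$\frac1K\sum_{k\le K}\mathbb E(\|x_k\|+\|g_k\|)=O(K^{-1/4}).\tag{13}$$

*Step 1: $\gamma\to0$.* The recursions imply
$$\beta\gamma\hat g_k=(x_{k+1}-2x_k+x_{k-1})+\beta(x_k-x_{k-1}).$$
Let $a_i=(1-|i|/m)_+$. For $m<t\le K-m$, summation by parts gives
$$\sum_ia_i\hat g_{t+i}=\frac1{\beta\gamma}\sum_{|i|\le m}c_ix_{t+i},\qquad\sum_i|c_i|\le\frac4m+2\beta,$$
with coefficients $c_i$ independent of $t$.

Consider the martingale sum $W=\sum_ia_i(\hat g_{t+i}-g_{t+i})$. Each expert sample contributes conditional variance $\sigma^2/2$ to $\hat g_{t+i}$, so $\mathbb E\|W\|^2\ge cm$. Bounded increments give $\mathbb E\|W\|^4\le Cm^2$. By Hölder's inequality, $\mathbb E\|W\|\ge c'\sqrt m$.

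Averaging over $t$ and using (13), we obtain for $m\le K/4$ that
$$c'\sqrt m\le CK^{-1/4}\left(m+\frac1\gamma\Big(\frac1{\beta m}+1\Big)\right).$$
Take $m=\lceil c''\sqrt K\rceil$, with $c''$ small enough that the first term on the right is at most half the left side. This gives $\gamma=O\big((\beta K)^{-1}+K^{-1/2}\big)\to0$.

*Step 2: moment bounds.* Let
$$Z=\frac{D^2}{2\gamma}+qL_0+\frac{\gamma K\sigma^2}2.$$
Then $Z\ge\sigma D\sqrt K$ and $\gamma Z\ge D^2/2$. By (11), $S_K=O(Z)$ and $\mathbb E\|y_k\|^2=O(\gamma Z)$ for all $k\le K$.

Summing (10) bounds $\frac12\|y_k\|^2$ by $O(\gamma Z)$ plus a martingale whose variance is at most
$$\gamma^2G^2\sum_{i<K}\mathbb E\|y_i\|^2=O((\gamma Z)^2).$$
Hence $\mathbb E\|y_k\|^4=O((\gamma Z)^2)$. The same bound holds for $x_k$, which is a convex combination of $x_0,y_0,\dots,y_{k-1}$.

Next let $v_k=y_k-x_k$, so that $v_k=(1-\beta)v_{k-1}+\gamma\hat g_k$. Expanding squares and using $(1-\beta)v_{k-1}=y_{k-1}-x_k$ yields
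$$\mathbb E\|v_k\|^2-(1-\beta)^2\mathbb E\|v_{k-1}\|^2=\mathbb E\|y_k\|^2-\mathbb E\|y_{k-1}\|^2+2\gamma\mathbb EJ_k.$$
Summing over $k$,
$$\beta\sum_{k=0}^K\mathbb E\|v_k\|^2=O(\gamma Z).\tag{14}$$

*Step 3: the remainders vanish.* Fix $\xi\in(0,1)$, and draw $T$ independently and uniformly from the integers in $((1-\xi)K,K]$.

- Lemma 1(b) gives $M_k\le G^2\beta^2\|v_{k-1}\|^2/4$. By (14) and Step 1, $q\sum_{k\le K}\mathbb EM_k=O(\gamma Z)=o(Z)$.
- Since $L_k\le J_k$, we have $q\mathbb EL_T\le S_K/(\xi\beta K)=o(Z)$.
- By (14), $\mathbb E\|v_T\|^2=O(\gamma Z/(\xi\beta K))=o(\gamma Z)$. By (13) and Step 2, $\mathbb E\|x_T\|^2\le(\mathbb E\|x_T\|)^{2/3}(\mathbb E\|x_T\|^4)^{1/3}=o(\gamma Z)$. Thus $\mathbb E\|y_T\|^2/\gamma=o(Z)$.

By (12), the right side of (11) is at least $(1-\xi-o(1))Z$. Averaging (11) over $T$ therefore gives $S_K\ge(1-\xi-o(1))\sigma D\sqrt K$. Let $\xi\downarrow0$. ∎

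### A.4 Proof of Theorem 3

**Step 1: the policy follows the reward.** We construct reward functions $x^k$ with $\pi^k=\pi[x^k]$, starting from $x^0=r^0=\log\pi^{\rm BC}$. Put $e_k=\|r^k-x^k\|_{\rm sp}$, so that $e_0=0$. We can take
$$x^k=(1-\beta)x^{k-1}+\beta r^{k-1}-z^k,\qquad\|z^k\|_{\rm sp}\le H\beta^2e_{k-1}^2/8.\tag{15}$$

For (T), this holds with $z^k=0$. For (S), let $A$ be the advantage function of $\pi^{k-1}$ under $r^{k-1}-x^{k-1}$. Then
$$\log\pi^k=\log\pi^{k-1}+\beta A-z^k,\qquad z^k_h(s)=\log\mathbb E_{a\sim\pi_h^{k-1}(\cdot|s)}e^{\beta A_h(s,a)}.$$
Jensen's inequality and Hoeffding's lemma give $0\le z_h^k\le\beta^2e_{k-1}^2/8$. Since $A\equiv r^{k-1}-x^{k-1}$, (15) follows.

Suppose inductively that $e_{k-1}\le2\gamma G^2/\beta$. The step-size condition gives $\|z^k\|_{\rm sp}\le\beta e_{k-1}/2$. Therefore
$$\|r^{k-1}-x^k\|_{\rm sp}\le(1-\beta/2)e_{k-1},\qquad e_k\le(1-\beta/2)e_{k-1}+\gamma G\|\hat g_k\|,$$
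which closes the induction. By convexity of the square,
$$e_k^2\le(1-\beta/2)e_{k-1}^2+\frac{2\gamma^2G^2}\beta\|\hat g_k\|^2.\tag{16}$$

**Step 2: a decreasing potential.** Define $\tilde g_k$ like $g_k$, with $\pi[r^{k-1}]$ in place of $\pi^k$. Lemma 1(b) gives $\|\tilde g_k-g_k\|\le Ge_{k-1}/4$. By Lemma 1(c) and Taylor's theorem,
$$\mathcal L(r^k)-\mathcal L(r^{k-1})\le-\gamma\langle\tilde g_k,\hat g_k\rangle+\tfrac34\gamma^2G^2\|\hat g_k\|^2.$$
Use $-2\langle\tilde g_k,\hat g_k\rangle\le\|\hat g_k-\tilde g_k\|^2-\|\hat g_k\|^2$ and $\gamma G^2\le1/6$ to obtain
$$\mathcal L(r^k)-\mathcal L(r^{k-1})\le-\tfrac{3\gamma}8\|\hat g_k\|^2+\gamma\|\zeta_k\|^2+\tfrac{\gamma G^2}{16}e_{k-1}^2.$$

Set $\Psi_k=\mathcal L(r^k)+\frac\beta{16\gamma G^2}e_k^2$. Combining the last inequality with (16) and $\gamma G^2\le\beta/6$ gives
$$\Psi_k\le\Psi_{k-1}-\tfrac\gamma4\|\hat g_k\|^2+\gamma\|\zeta_k\|^2.$$
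Since $\Psi_0=\kappa$ and $\Psi_k\ge0$, this proves (3).

By (15), and because $\mathcal L$ is convex and Lipschitz,
$$\mathcal L(x^k)\le(1-\beta)\mathcal L(x^{k-1})+\beta\mathcal L(r^{k-1})+\|z^k\|_{\rm sp}\le(1-\beta)\mathcal L(x^{k-1})+\beta\Psi_{k-1}.$$
For (S), the last step uses $\gamma G^2\le1/(6H)$. Induction proves (2).

**Step 3: the last iterate.** In the linear case, $x^k=\log\pi^{\rm BC}+\langle u_k,\phi\rangle$ with $u_0=0$. The vector $p_k=\psi_k-u_k$ satisfies
$$p_0=0,\qquad p_k=(1-\beta)p_{k-1}+\gamma\hat g_k,\qquad u_{k+1}=\psi_k-(1-\beta)p_k.$$
For $k\ge1$, put $a_k=\gamma\hat g_k$, $c_k=p_k-p_{k-1}$ and $\Gamma=\gamma(\mu^{\pi^{k+1}}-\mu^{\pi^k})$. Then
$$a_{k+1}=a_k-\Gamma,\qquad c_{k+1}=(1-\beta)c_k-\Gamma,\qquad u_{k+1}-u_k=a_k-(1-\beta)c_k.$$
Lemma 1(b) gives $\langle\Gamma,u_{k+1}-u_k\rangle\ge4\|\Gamma\|^2/(\gamma G^2)$. Hence $R_k=\|a_k\|^2+\|c_k\|^2$ satisfies
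$$\begin{aligned}R_{k+1}-R_k&\le-\beta\|c_k\|^2-2\langle\Gamma,u_{k+1}-u_k\rangle+4\|\Gamma\|\|c_k\|+2\|\Gamma\|^2\\&\le\Big(2+\frac4\beta-\frac8{\gamma G^2}\Big)\|\Gamma\|^2\le0.\end{aligned}$$

Also, $c_k=a_k-\beta\sum_{i<k}(1-\beta)^{k-1-i}a_i$. Young's convolution inequality gives $\sum_{k\le K}\|c_k\|^2\le4\sum_{k\le K}\|a_k\|^2$. With $\zeta=\hat\mu^{\rm E}-\mu^{\rm E}$, monotonicity of $R_k$ and (3) yield
$$\|\hat g_K\|^2\le\frac5K\sum_{k\le K}\|\hat g_k\|^2\le\frac{20\kappa}{\gamma K}+20\|\zeta\|^2.$$
Finally, $\mathbb E\|\zeta\|\le G/\sqrt{2N}$, so McDiarmid's inequality gives $\|\zeta\|\le G\sqrt{\log(e/\delta)/N}$ with probability at least $1-\delta$. Since $\mu^{\rm E}-\mu^{\pi^K}=\hat g_K-\zeta$, (4) follows. ∎

To verify (5), unroll (15) with $z^k=0$ and $x^0=\log\pi^0$. Then use $\|r^i-r^0\|_{\rm sp}\le i\gamma G^2$ and Lemma 1(b).

## Appendix B: Useful Lemmas

For full-support policies, let $\Delta_h(\pi,\pi')$ be the maximum over $s$ of the range of $a\mapsto\log\big(\pi_h(a|s)/\pi'_h(a|s)\big)$. Let $\Delta=\sum_h\Delta_h$.

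Both policies are normalized, so each log-ratio has absolute value at most $\Delta_h$. Trajectory likelihood ratios therefore lie in $[e^{-\Delta},e^\Delta]$. In particular, both KL and TV are at most $\Delta$.

**Lemma 1.** *Let $F(r)=\max_\pi\{V^\pi_r+\mathcal H(\pi)\}$.*

- *(a) $\log\pi[r]\equiv r$, and $F(r)-V^\pi_r-\mathcal H(\pi)=\mathrm{KL}(\pi\|\pi[r])$. Also, $\pi[r]$ depends only on the shaping class of $r$, and $\pi[\log\pi]=\pi$.*
- *(b) For $\pi=\pi[r]$ and $\pi'=\pi[r']$,*
$$4\,\mathrm{TV}(\pi,\pi')^2\le J(\pi,\pi')=V^\pi_{r-r'}-V^{\pi'}_{r-r'}\le\|r-r'\|_{\rm sp}\,\mathrm{TV}(\pi,\pi').$$
*Hence $\mathrm{TV}(\pi,\pi')\le\|r-r'\|_{\rm sp}/4$ and $J(\pi,\pi')\le\|r-r'\|_{\rm sp}^2/4$.*
- *(c) $\mathcal L$ is convex and 1-Lipschitz for $\|\cdot\|_{\rm sp}$, and*
$$\mathcal L(r+f)\le\mathcal L(r)+V_f^{\pi[r]}-V_f^{\pi^{\rm E}}+\|f\|_{\rm sp}^2/4.$$
- *(d) $\Delta_h(\pi[r],\pi[r'])\le\|r-r'\|_{\rm sp}$.*

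*Proof.* The soft Bellman equation reads $\log\pi[r]_h=r_h+P_h\Phi_{h+1}-\Phi_h$, where $\Phi$ is the soft-optimal value function. Summing along a trajectory gives (a). Part (b) follows from (a) and Pinsker's inequality.

For (c), write $\mathcal L(r)=F(r)-V_r^{\pi^{\rm E}}-\mathcal H(\pi^{\rm E})$. This is a maximum of affine 1-Lipschitz functions of $r$. Applying (a) to $r+f$ and $\pi[r]$ gives the expansion with remainder $\mathrm{KL}(\pi[r]\|\pi[r+f])$, which (b) bounds.

For (d), monotonicity of the soft Bellman recursion places the difference of the soft action values between $\sum_{t\ge h}\min(r_t-r'_t)$ and $\sum_{t\ge h}\max(r_t-r'_t)$. ∎

**Lemma 2.** *We have $r_\theta\equiv0$ if and only if $\theta\perp U$. If $\pi^{\rm E}=\pi[r_{\theta^\star}]$, there is $\lambda>0$ such that*
$$\mathcal L(r_{\theta^\star+y})\ge\lambda\min\{\|y\|^2,\|y\|\}\qquad\text{for all }y\in U.$$

*Proof.* A reward equivalent to zero gives all policies the same value, so $\theta\perp U$. Conversely, suppose that all values agree. Changing the uniform policy at a single state and step shows that its advantages vanish. Every reward is equivalent to its advantage function, so $r_\theta\equiv0$.

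The function $\nu(y)=\max_{\pi,\pi'}\langle y,\mu^\pi-\mu^{\pi'}\rangle$ is a norm on $U$. For $\pi=\pi[r_{\theta^\star+y}]$, Lemma 1(a) gives $\nu(y)\le\|\log(\pi/\pi^{\rm E})\|_{\rm sp}$.

When $\|y\|\le1$, all action probabilities of $\pi$ are bounded away from zero, as are the expert's state probabilities. The chain rule for KL and Pinsker's inequality then give
$$\|\log(\pi/\pi^{\rm E})\|_{\rm sp}\le C\sqrt{\mathcal L(r_{\theta^\star+y})}.$$
This proves quadratic growth in the unit ball. Convexity gives linear growth outside it. ∎

**Lemma 3 (Tracking and forgetting).** *Let $\alpha=1$, and run (S) or (T) on rewards satisfying $\|r^k-r^{k-1}\|_{\rm sp}\le c$.*

- *(a) There are deterministic bounds $\Delta(\pi^k,\pi[r^k])\le B_k$ with $\limsup_kB_k\le C_0c$, where $C_0$ depends only on $H$ and $\beta$.*
- *(b) For every $B$, there is a summable sequence $(b_i)$ with the following property. Suppose that two runs satisfy $\Delta(\pi^k,\pi[r^k])\le B$ throughout, and have equivalent rewards at iterations $m,\dots,m+i-1$. Then their policies at iteration $m+i$ are within $\Delta$-distance $b_i$.*

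*Proof.* Under (T), $\pi^k=\pi[x^k]$ with $x^k=(1-\beta)x^{k-1}+\beta r^{k-1}$. Thus
$$\|x^k-r^k\|_{\rm sp}\le(1-\beta)\|x^{k-1}-r^{k-1}\|_{\rm sp}+c,$$
and Lemma 1(d) gives (a). For (b), restart both recursions from their log-policies at iteration $m$, which differ by at most $4B$ in $\|\cdot\|_{\rm sp}$. The difference contracts by $1-\beta$ per step modulo shaping, so $b_i=4HB(1-\beta)^i$ works.

Under (S), put $\pi^*=\pi[r^{k-1}]$ and
$$W_h^\pi(s,a)=\mathbb E_\pi\Big[\sum_{t>h}\log\frac{\pi_t(a_t|s_t)}{\pi^*_t(a_t|s_t)}\,\Big|\,s_h=s,\ a_h=a\Big].$$
Then $0\le W_h^\pi\le\sum_{t>h}\Delta_t(\pi,\pi^*)$. Since $r^{k-1}\equiv\log\pi^*$, the update reads, up to a function of the state,
$$\log\pi_h^k=(1-\beta)\log\pi_h^{k-1}+\beta\log\pi_h^*-\beta W_h^{\pi^{k-1}}.$$
By Lemma 1(d), the numbers $u_{k,h}=\Delta_h(\pi^k,\pi[r^k])$ satisfy
$$u_{k,h}\le(1-\beta)u_{k-1,h}+\beta\sum_{t>h}u_{k-1,t}+c.$$
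The coefficient matrix is nonnegative and triangular, with diagonal $1-\beta<1$. Its powers are summable, which proves (a).

For (b), let $\pi$ and $\pi'$ be within distance $B$ of the same $\pi^*$. Changing first the integrand and then the trajectory law gives
$$|W_h^\pi-W_h^{\pi'}|\le(1+2B)\sum_{t>h}\Delta_t(\pi,\pi').$$
The distances $\Delta_h$ between the two runs therefore obey a triangular recursion with diagonal $1-\beta$, off-diagonal entries $2\beta(1+2B)$ and no additive term. They start at most $2B$ and so decay geometrically. ∎
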